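# A TWO-LEVEL COVERAGE CRITERION FOR THE ASYMPTOTIC NORMALITY OF CONSTRAINED ESTIMATORS AND OF THEIR LAGRANGE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

We consider estimators that minimize a sampled criterion over an arbitrary compact set. The true problem has a unique solution. The sampling error of the criterion satisfies a Lipschitz-type maximal inequality and, in the critical directions, is asymptotically linear with a nondegenerate normal slope. No curvature condition or constraint qualification is imposed. We show that if the root-$\nu$ Wald ellipsoids, with as many degrees of freedom as there are parameters, attain their nominal asymptotic coverage at just two levels, one of them above $1/2$, then the estimator is asymptotically normal and asymptotically linear. One identity between the second and fourth moments of the limiting distance has the same effect. The coverage criterion extends to the solutions and multipliers of convex programs with differentiable expected constraints. For general convex-concave problems we prove it under an additional Lipschitz or support hypothesis, and the linear approximation may then drift with the sample size. It fails for strongly monotone estimating equations.

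*AMS subject classifications.* 62F12, 62F25, 90C15, 35F21.

*Key words and phrases.* Constrained estimation, stochastic programming, Wald ellipsoids, asymptotic linearity, eikonal equation, saddle points.

**1. Introduction.** Let $x^*$ minimize $E\{f_0(x,\xi)\}$ over a set $S\subset R^n$, and let $x^\nu$ solve the same problem when the law $P$ of $\xi$ is replaced by an estimate $P^\nu$. Dupačová and Wets (1988) studied this model without assuming that $f_0$ or $S$ is smooth. Their Section 4 contains two notions of good behavior. The first, taken from Lehmann, concerns the length of the error: $x^\nu$ has rate $1/k_\nu$ if

$$\Pr\{k_\nu\|x^\nu-x^*\|\le a\}\to H(a) \tag{1.1}$$

for a continuous distribution function $H$. The second is asymptotic normality of the error vector, which constraints and kinks can destroy.

We ask whether the second property can be read off the first. Suppose that a statistician ignores the constraints and kinks, uses the customary chi-square confidence ellipsoids, and obtains the right coverage. Could this be an accident, with an estimator that is not asymptotically normal?

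One would expect so, since (1.1) says nothing about the direction of the error. For roots of estimating equations such accidents do occur (Example 2.3). For minimizers they do not, under the first-order assumptions of Section 3, and two values of $H$ settle the matter. If, for some positive definite matrix $B$, the statistic

$$\nu\,(x^\nu-x^*)\cdot B(x^\nu-x^*)$$

falls below the 90% and 95% points of $\chi^2_n$ with limiting probabilities $0.90$ and $0.95$, then $\sqrt\nu(x^\nu-x^*)$ is asymptotically linear and converges in law to $N(0,B^{-1})$. Moreover, the solution of the true problem is differentiable with respect to linear perturbations of the objective. This is Theorem 4.4. Neither tightness nor the existence of a limit law is assumed. Theorems 4.5 and 4.6 treat arbitrary rates and a fourth moment criterion, and Section 5 treats saddle points.

Most of the literature argues from regularity to a limit law. This is so for Chernoff (1954), Huber (1967), Shapiro (1989), King and Rockafellar (1993) and Geyer (1994). It is also so for the recent work of Davis, Drusvyatskiy and Jiang (2024), who use a smooth solution map, Brunel (2025), who treats convex losses and constraints, and Nakabayashi (2026), who uses scaling limits of the gradient of a Fréchet function. The converse results known to us start from much more information than two probabilities. Smirnov (1952) and Ferger (2025) determine domains of attraction for a real parameter. Fang and Santos (2019) deduce differentiability of a directionally differentiable map from consistency of the bootstrap.

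The proof has three steps. Along subsequences, the normalized error behaves like $\nabla\psi(Z)$, with $Z$ normal and $\psi$ convex. If the whole law of this vector were known, the uniqueness theorem of Brenier (1991) and McCann (1995) would identify $\psi$, but we know only two numbers. We therefore compare different sample sizes, and the Neyman–Pearson argument turns the two numbers into an eikonal equation, $|\nabla\psi(z)|=|\Lambda z|$ almost everywhere. Finally, we show that convex solutions of this equation are quadratic.

The last step is related to a theorem of Boulmezaoud, Cieutat and Daniilidis (2018), by which a smooth convex function that is bounded below is determined, up to a constant, by the length of its gradient. Pérez-Aros, Salas and Vilches (2021) removed the smoothness, but they need the length of the shortest subgradient at *every* point. A distribution gives no information at the kinks, and knowledge almost everywhere is in general insufficient, as the Euclidean and maximum norms show.

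**2. Examples.** The first example indicates the scope of the results, and the others mark their limits. In Examples 2.2–2.5, $\xi$ is standard normal, $P^\nu$ is the empirical measure, $\bar\xi$ is the sample mean and $Z^\nu=\sqrt\nu\,\bar\xi$.

EXAMPLE 2.1 (Restricted regression). Least-squares, least absolute deviation and Huber regression under convex constraints have convex criteria. By Proposition 3.3 they are covered when the solution is unique, the local Lipschitz modulus is square integrable and the score has a nonsingular covariance. The errors need not have a density.

EXAMPLE 2.2 (One level is not enough). Let $f_0(x,\xi)=\frac12|x|^2-\xi\cdot x$, and let $S\subset R^2$ consist of $j\ge3$ equally spaced unit segments issuing from $0$. Then $\sqrt\nu x^\nu$ converges in law to the projection of a normal vector on the nearest of $j$ rays. This law is not normal. Its length has a continuous distribution, so any one level is attained exactly by a suitable multiple of the Euclidean norm.

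EXAMPLE 2.3 (Estimating equations). Define $\Theta:R^2\to R^2$ in polar coordinates by $(r,\alpha)\mapsto(r,\alpha+\frac14\sin\alpha)$. Its Jacobian is within $1/2$ of the identity, so $\Theta$ is Lipschitz and strongly monotone. Let $x^\nu$ solve $\Theta(x)=\bar\xi$. Then $\nu|x^\nu|^2$ is exactly $\chi^2_2$, but $\sqrt\nu x^\nu$ has the nonnormal density

$$(2\pi)^{-1}e^{-r^2/2}\left(1+\tfrac14\cos\alpha\right).$$

The same $x^\nu$ minimizes the sample mean of $\frac12|x|^2-\xi\cdot\Theta(x)$. Hence the linearity required in Assumption 3.2(ii) cannot be omitted.

EXAMPLE 2.4 (A slowly varying factor). Let $f_0(x,\xi)=\frac12x^2\log(1/|x|)-\xi x$ on $[-0.1,0.1]$. The optimality condition is $x\{\log(1/|x|)-\frac12\}=\bar\xi$, and therefore $\frac12\sqrt\nu(\log\nu)\,x^\nu=Z^\nu+o_p(1)$.

EXAMPLE 2.5 (A drifting saddle point). For $w=(x,y)$ near $0\in R^2$, put $\theta=\theta(|w|)=\frac12\sin\log\log(1/|w|)$ and

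$$\ell(w,\xi)=\tfrac12(x^2-y^2)\cos\theta+xy\sin\theta-\xi_1x+\xi_2y .$$

Since $r\theta'(r)$ and $r^2\theta''(r)$ tend to $0$ with $r$, this function is strongly convex-concave on a small square. Its saddle point equations say that $\bar\xi$ equals $w$ rotated through $-\theta(|w|)$, up to $o(|w|)$. Thus $\sqrt\nu w^\nu$ equals $Z^\nu$ rotated through $\theta(\nu^{-1/2})$, up to $o_p(1)$. It is asymptotically standard normal, but it is not of the form $AZ^\nu+o_p(1)$ for any fixed matrix $A$.

**3. Reduction to linearly perturbed problems.** We treat minimizers and saddle points together. Let $w=(x,y)\in R^n\times R^m=R^N$, and let $D=S\times Y$ be compact. Suppose that

$$L(w)=E\{\ell(w,\xi)\},\qquad L^\nu(w)=E^\nu\{\ell(w,\xi)\}$$

are continuous on $D$, where $E^\nu$ denotes integration with respect to the random measure $P^\nu$. We minimize in $x$ and maximize in $y$. When $m=0$, a saddle point is a global minimizer. Put $J(x,y)=(x,-y)$.

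ASSUMPTION 3.1 (The problem). Either $m=0$, or $S$ and $Y$ are convex and $L$ is convex-concave. The function $L$ has a unique saddle point on $D$, and $w^\nu=(x^\nu,y^\nu)$ is a measurable saddle point of $L^\nu$ on $D$.

No convexity is required when $m=0$. For a consistent estimator, compactness can be arranged by localizing. *We place the origin at the true saddle point and take $L(0)=0$.* Then

$$\phi(w)=L(x,0)-L(0,y)$$

is a sum of two nonnegative terms. The *critical cone* $C$ consists of all limits of $w_j/t_j$ with $w_j\in D$, $t_j\downarrow0$ and $\phi(w_j)/t_j\to0$. Set

$$\Delta^\nu(w)=\sqrt\nu\,\{L^\nu(w)-L^\nu(0)-L(w)\}.$$

ASSUMPTION 3.2 (The sampling error).

(i) For some $\kappa$ and all $t>0$ and $\nu$, the expectation of $\sup\{|\Delta^\nu(w)|:w\in D,\ |w|\le t\}$ is at most $\kappa t$.

(ii) There are random vectors $Z^\nu$, converging in law to $Z\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, such that

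$$\Delta^\nu(t_\nu h^\nu)/t_\nu=-Z^\nu\cdot Jh^\nu+o_p(1)$$

whenever $t_\nu\to0$ are positive numbers and the random vectors $h^\nu$ satisfy $t_\nu h^\nu\in D$, $h^\nu=O_p(1)$ and $\operatorname{dist}(h^\nu,C)=o_p(1)$.

The measures $P^\nu$ need not be empirical. When they are, first-order conditions suffice.

PROPOSITION 3.3. *Let Assumption 3.1 hold, and let $P^\nu$ be the empirical measure of an independent sample from $P$. Let $\ell(\cdot,\xi)$ be Lipschitz on a neighborhood of $D$, with a square integrable modulus $\beta(\xi)$. Suppose that one of the following holds:*

(a) *$\ell(\cdot,\xi)$ is almost surely differentiable at $0$;*

(b) *$S$ is convex and $\ell$ is the Lagrangian of a convex program as in Section 5, the case $m=0$ being included.*

*Then there is a square integrable $g$ such that, for each $h\in C$,*

$$\lim_{t\downarrow0}\{\ell(th,\xi)-\ell(0,\xi)\}/t=g(\xi)\cdot h\quad\text{a.s.} \tag{3.1}$$

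*If $g$ has a nonsingular covariance, Assumption 3.2 holds with $Z^\nu=-\sqrt\nu\,J(E^\nu-E)g$.*

PROOF. In case (a), take the gradient. In case (b), the origin minimizes the expectation of the convex function $\ell(\cdot,0,\xi)$ on $S$. Hence this function has a measurable subgradient $g_x(\xi)$ at $0$ with $Eg_x\cdot x\ge0$ on $S$ [Dupačová and Wets (1988), Lemma 4.5 and (4.2)]. For $(h_x,h_y)\in C$, its directional derivative along $h_x$ has expectation $0$ and is at least $g_x\cdot h_x$, whose expectation is nonnegative. The two therefore agree almost surely. Since $\ell$ is affine in $y$, (3.1) follows with $g=(g_x,\nabla_y\ell(0,\xi))$.

We now use the bracketing inequality [van der Vaart (1998), Corollary 19.35 and Example 19.7]. Suppose that a class of functions has envelope $F$, is indexed by a subset of a ball of radius $t$ in $R^N$, and is Lipschitz in the index with modulus $\beta$. Then the expected supremum of its empirical process is at most

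$$c\int_0^{\|F\|_2}\{1+N\log(1+ct\|\beta\|_2/\varepsilon)\}^{1/2}\,d\varepsilon .$$

Taking $F=t\beta$ gives (i). For (ii), fix $R$ and choose $\varepsilon_\nu\to0$ with $\Pr\{\operatorname{dist}(h^\nu,C)>\varepsilon_\nu\}\to0$. Consider the functions

$$\{\ell(t_\nu h,\cdot)-\ell(0,\cdot)\}/t_\nu-g\cdot h,\qquad |h|\le R,\quad \operatorname{dist}(h,C)\le\varepsilon_\nu .$$

They have modulus $\beta+|g|$. By (3.1), applied on a countable dense subset of $C$, their smallest envelope tends to $0$ almost surely, and by domination also in $L^2$. So the integral tends to $0$. □

*Assumptions 3.1 and 3.2 are in force from now on.*

For $z=(u,v)\in R^n\times R^m$, let $M(z)$ be the set of saddle points of $L(w)-z\cdot Jw$ on $D$, and let $-K(z)$ be the saddle value. The set $M(z)$ is nonempty, and by compactness it shrinks to $\{0\}$ as $z\to0$. For a finite convex-concave function $\psi$, write

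$$\partial\psi=\partial_u\psi\times\partial_v(-\psi).$$

Expressing $K$ as a max-min and as a min-max shows that $K$ is convex-concave and that $M(z)\subset\partial K(z)$.

We use the following standard facts [Rockafellar (1970), Sections 23–25 and 35]. The map $\partial\psi$ is monotone, locally bounded and has a closed graph. It is single valued exactly where $\psi$ is differentiable, which is almost everywhere. Its shortest element $T_\psi(z)$ equals $J\nabla\psi(z)$ at such points and is continuous there. If $\psi_j\to\psi$, $z_j\to z$ and $h_j\in\partial\psi_j(z_j)$, then $\operatorname{dist}(h_j,\partial\psi(z))\to0$.

Let $\bar w=(\bar x,\bar y)\in M(z/\sqrt\nu)$. The saddle point inequalities for $\bar w$ and then for $w^\nu$ give

$$z\cdot(w^\nu-\bar w)\le\sqrt\nu\{L(x^\nu,\bar y)-L(\bar x,y^\nu)\}\le\Delta^\nu(\bar x,y^\nu)-\Delta^\nu(x^\nu,\bar y). \tag{3.2}$$

Comparing each of the two points with the origin gives

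$$\sqrt\nu\,\phi(\bar w)\le z\cdot\bar w,\qquad \sqrt\nu\,\phi(w^\nu)\le\Delta^\nu(0,y^\nu)-\Delta^\nu(x^\nu,0). \tag{3.3}$$

LEMMA 3.4. *Along any subsequence, let $z_\nu$ be bounded, let $\bar w_\nu\in M(z_\nu/\sqrt\nu)$, and let $t_\nu\to0$ be positive numbers with $|\bar w_\nu|\le t_\nu$. Then, for every $\varepsilon>0$,*

$$\Pr\{|w^\nu|\le t_\nu,\ (Z^\nu-z_\nu)\cdot(w^\nu-\bar w_\nu)<-\varepsilon t_\nu\}\to0 .$$

PROOF. Replace $w^\nu$ by $0$ when $|w^\nu|>t_\nu$. The points $(\bar x_\nu,y^\nu)$ and $(x^\nu,\bar y_\nu)$ have length at most $2t_\nu$. At each of them $\phi$ is at most $\phi(w^\nu)+\phi(\bar w_\nu)$, which is $O_p(t_\nu/\sqrt\nu)$ by (3.3) and Assumption 3.2(i). After division by $t_\nu$, both points are therefore within $o_p(1)$ of $C$. Apply Assumption 3.2(ii) to the right side of (3.2). □

LEMMA 3.5. *Suppose that $\liminf\Pr\{\sqrt\nu|w^\nu|\le R\}>1/2$ for some $R$. Then there is $c>0$ such that $|w|\le c|z|$ whenever $w\in M(z)$, and $\sqrt\nu w^\nu$ is tight.*

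PROOF. Suppose that $w_j\in M(z_j)$ and $|w_j|/|z_j|\to\infty$. Then $z_j\to0$, hence $w_j\to0$, and we may assume that $w_j/|w_j|\to\zeta$. With $\nu_j=\lceil(|z_j||w_j|)^{-1}\rceil$ we have

$$\sqrt{\nu_j}\,z_j\to0,\qquad \sqrt{\nu_j}\,|w_j|\to\infty .$$

Apply Lemma 3.4 along $\nu_j$ with $t_{\nu_j}=|w_j|$. Up to events of vanishing probability, $\sqrt\nu|w^\nu|\le R$ then implies $Z^\nu\cdot\zeta\le\varepsilon$. Since $\Pr\{Z\cdot\zeta\le\varepsilon\}\to1/2$ as $\varepsilon\downarrow0$, this contradicts the hypothesis.

Inequality (3.2) holds for every sample and every $z$. Take $z=\sqrt\nu w^\nu/(2c)$, so that $|\bar w|\le|w^\nu|/2$. Then

$$\sqrt\nu|w^\nu|^2\le8c\sup\{|\Delta^\nu(w)|:w\in D,\ |w|\le2|w^\nu|\}.$$

Markov's inequality gives $\Pr\{2^j<\sqrt\nu|w^\nu|\le2^{j+1}\}\le32c\kappa2^{-j}$, and summation over $j$ proves tightness. □

Given $k_\nu\to\infty$, put

$$X^\nu=k_\nu w^\nu,\qquad K_\nu(z)=k_\nu\sqrt\nu\,K(z/\sqrt\nu).$$

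A *cluster function* is a locally uniform limit of a subsequence of the $K_\nu$. It is convex-concave and vanishes at $0$.

LEMMA 3.6. *If $X^\nu$ is tight, the $K_\nu$ are equi-Lipschitz on bounded sets. Along any subsequence on which $K_\nu\to\psi$, we have $X^\nu=T_\psi(Z^\nu)+o_p(1)$, and $X^\nu$ converges in law to $T_\psi(Z)$.*

PROOF. Let $z_\nu\to z$, $\bar w_\nu\in M(z_\nu/\sqrt\nu)$ and $h_\nu=k_\nu\bar w_\nu\in\partial K_\nu(z_\nu)$. Suppose that $|h_\nu|\to\infty$ and $h_\nu/|h_\nu|\to\zeta$ along a subsequence. Lemma 3.4 with $t_\nu=|\bar w_\nu|$ gives $(Z-z)\cdot\zeta\le0$ almost surely, which is impossible. So the gradients of the $K_\nu$ are locally uniformly bounded.

Now let $K_\nu\to\psi$, and let $(X,Z)$ be a limit in law of $(X^\nu,Z^\nu)$ along a further subsequence. If $\psi$ is differentiable at $z$, then $h_\nu\to T_\psi(z)$. Lemma 3.4 with $t_\nu=R/k_\nu$ and $R$ arbitrarily large gives

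$$(Z-z)\cdot(X-T_\psi(z))\ge0\quad\text{a.s.}$$

This holds simultaneously for a countable dense set of such $z$, and $T_\psi$ is almost surely continuous at $Z$. Letting $z$ approach $Z$ from each direction (Minty's device) yields $X=T_\psi(Z)$. The continuous mapping theorem completes the proof. □

Different sample sizes are linked as follows. For $\sigma>0$, let $\nu'=\lfloor\nu/\sigma^2\rfloor$ and $\sigma_\nu=(\nu/\nu')^{1/2}$, so that $\sigma_\nu\to\sigma$. Then

$$K_{\nu'}(z)=\frac{k_{\nu'}}{k_\nu\sigma_\nu}K_\nu(\sigma_\nu z). \tag{3.4}$$

In particular, if $k_\nu=\sqrt\nu$ and $\psi$ is a cluster function, so is $\sigma^{-2}\psi(\sigma\,\cdot)$. For tight $X^\nu$, it follows that *$T_\psi(\sigma Z)/\sigma$ is a subsequential limit in law of $X^\nu$, for every $\sigma>0$.*

**4. Coverage probabilities, asymptotic normality.** Unless another rate is specified, $k_\nu=\sqrt\nu$. Fix a Euclidean norm $\|\cdot\|$ on $R^N$. Since active constraints may confine the estimator to fewer dimensions, we also fix a subspace $W=W_x\times W_y$, of dimension $d\ge1$, and require that

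$$\operatorname{dist}(X^\nu,W)=o_p(1). \tag{4.1}$$

For $W=R^N$ this is no restriction. Let $\Pi$ be the orthogonal projection on $W$, and write $\|h\|^2=h\cdot Bh$ on $W$, with $B$ a positive definite operator on $W$. The *standard normal law on $W$* has density proportional to $\exp(-\|h\|^2/2)$. Let $|\cdot|_\Sigma$ be the Euclidean norm on $W$ for which $\Pi Z$ has density proportional to $\exp(-|z|_\Sigma^2/2)$. Finally, let $H_d(a)=\Pr\{\chi_d^2\le a^2\}$.

CONDITION 4.1 (Two levels). Relation (4.1) holds, and for some $0<a_1<a_2$ with $H_d(a_2)>1/2$,

$$\limsup\Pr\{\|X^\nu\|\le a_1\}\le H_d(a_1),\qquad \liminf\Pr\{\|X^\nu\|\le a_2\}\ge H_d(a_2).$$

These inequalities hold, in particular, when both coverage probabilities converge to their nominal values.

LEMMA 4.2. *Under Condition 4.1, $X^\nu$ is tight. Every cluster function satisfies $\psi=\psi\circ\Pi$ and*

$$\|T_\psi(z)\|=|z|_\Sigma \tag{4.2}$$

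*at each $z\in W$ at which it is differentiable.*

PROOF. Tightness follows from Lemma 3.5. Write $T=T_\psi$. By (4.1) and Lemma 3.6, $\nabla\psi\in JW=W$ almost everywhere, so $\psi=\psi\circ\Pi$. The remark following (3.4) and the portmanteau theorem give, for all $\sigma>0$,

$$\Pr\{\|T(\sigma Z)\|<\sigma a_1\}\le H_d(a_1),\qquad \Pr\{\|T(\sigma Z)\|\le\sigma a_2\}\ge H_d(a_2). \tag{4.3}$$

For all but countably many $t>0$, the set $\{\|T\|=t\}$ is Lebesgue null in $W$. Fix such a $t$ and put

$$\mathscr A=\{z\in W:\|T(z)\|\le t\},\qquad \mathscr B=\{z\in W:|z|_\Sigma\le t\}.$$

Let $p_i$ be the density of $(t/a_i)\Pi Z$, so that $\int_{\mathscr B}p_i=H_d(a_i)$. Use the first inequality of (4.3) with $\sigma=t/a_1$ and the second with $\sigma=t/a_2$. They become

$$\int_{\mathscr A}p_1\le\int_{\mathscr B}p_1,\qquad \int_{\mathscr A}p_2\ge\int_{\mathscr B}p_2 .$$

The ratio $p_2/p_1$ is a strictly decreasing function of $|z|_\Sigma$. If $\lambda$ is its value at $|z|_\Sigma=t$, we obtain

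$$\int_W(1_{\mathscr B}-1_{\mathscr A})(p_2-\lambda p_1)\le0 .$$

The integrand is nonnegative, and it is positive at almost every point at which the indicators differ. Thus $\mathscr A=\mathscr B$ up to a null set. Using a countable dense set of values $t$, we get (4.2) almost everywhere. By continuity it extends to every point of differentiability. □

PROPOSITION 4.3. *Let $\psi$ be finite and convex on $R^d$, with $\psi(0)=0$, and let $B$ and $B_1$ be positive definite. If*

$$\nabla\psi(z)\cdot B\nabla\psi(z)=z\cdot B_1z\quad\text{for almost all }z,$$

*then $\psi(z)=\frac12z\cdot Az$, where $A$ is the unique positive definite solution of $ABA=B_1$.*

PROOF. Replacing $\psi$ by $\psi\circ B^{1/2}$ reduces the equation to

$$|\nabla\psi(z)|=|\Lambda z|, \tag{4.4}$$

where $\Lambda=(B^{1/2}B_1B^{1/2})^{1/2}$. We must show that $\psi$ equals $q(z)=\frac12z\cdot\Lambda z$.

By Alexandrov's theorem [Rockafellar and Wets (1998), Theorem 13.51], at almost every point $\psi$ has a second-order expansion, with gradient $p$ and positive semidefinite Hessian $Q$, and $Q$ is the derivative of $\nabla\psi$ relative to its domain. Differentiating the square of (4.4) at such a point gives

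$$Qp=\Lambda^2z. \tag{4.5}$$

Put $z_t=e^{t\Lambda}z$ and $\omega(t)=q(z_t)-\psi(z_t)$. By Fubini's theorem, for almost every $z$ the point $z_t$ is of the preceding kind for almost every $t$. At these times, with $p$ and $Q$ evaluated at $z_t$, (4.4) and (4.5) give

$$\omega'(t)=\Lambda z_t\cdot(\Lambda z_t-p)=\tfrac12|\Lambda z_t-p|^2\ge0$$

and

$$\begin{aligned}\omega''(t)&=2z_t\cdot\Lambda^3z_t-p\cdot\Lambda^2z_t-\Lambda z_t\cdot Q\Lambda z_t\\&=-(p-\Lambda z_t)\cdot Q(p-\Lambda z_t)\le0 .\end{aligned}$$

It remains to control the kinks. On a bounded interval, $t\mapsto\psi(z_t)$ is a supremum of functions $h\cdot z_t+\text{const}$ with $h$ bounded. It therefore becomes convex when a multiple of $t^2$ is added. Hence the distributional second derivative of $\omega$ is a measure whose singular part is nonpositive.

It follows that $\omega$ is concave and nondecreasing on the whole line. If it had a positive slope anywhere, it would tend to $-\infty$ as $t\to-\infty$. But $z_t\to0$, so this limit is $0$. Therefore $\omega\equiv0$, and $\psi=q$ almost everywhere, hence everywhere. □

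For the rest of this section $m=0$. We denote by $A$ the unique symmetric positive semidefinite matrix with range $W$ for which $AZ$ is standard normal on $W$.

THEOREM 4.4 (Two levels suffice). *Let $m=0$, and let Assumptions 3.1 and 3.2 hold. Then $\sqrt\nu x^\nu$ converges in law to the standard normal law on $W$ if and only if Condition 4.1 holds. In that case*

$$\sqrt\nu\,x^\nu=AZ^\nu+o_p(1),\qquad \sup_{x\in M(z)}|x-Az|=o(|z|)\quad\text{as }z\to0 .$$

PROOF. Necessity is clear. Under Condition 4.1, Lemma 4.2 and Proposition 4.3 show that $\frac12z\cdot Az$ is the only cluster function. By Lemma 3.6, the whole sequence $K_\nu$ converges to it and the first expansion holds. For the second, let $0\ne z_j\to0$ and $x_j\in M(z_j)$, and put $\nu_j=\lceil|z_j|^{-2}\rceil$. Then $\sqrt{\nu_j}x_j\in\partial K_{\nu_j}(\sqrt{\nu_j}z_j)$, and convergence of subgradients gives $\sqrt{\nu_j}(x_j-Az_j)\to0$. □

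The matrix defining $\|\cdot\|$ in Condition 4.1 may be replaced by a consistent estimate, since the hypothesis of Lemma 3.5 and the inequalities (4.3) remain valid. The restriction $H_d(a_2)>1/2$ can be dropped if tightness is known.

If the whole function $H$ in (1.1) is known, the rate need not be specified.

THEOREM 4.5 (Arbitrary rates). *Let $m=0$, and let Assumptions 3.1 and 3.2 hold. Suppose that $k_\nu\to\infty$, that $X^\nu=k_\nu x^\nu$ satisfies (4.1), and that $\Pr\{\|X^\nu\|\le a\}\to H_d(a)$ for all $a>0$. Then $X^\nu=AZ^\nu+o_p(1)$, and $k_{\lfloor s\nu\rfloor}/k_\nu\to\sqrt s$ for every $s>0$.*

PROOF. Let $K_\nu\to\psi$ along a subsequence, write $T=T_\psi$, and fix $\sigma>0$. As before, $\psi=\psi\circ\Pi$. Along a further subsequence $K_{\nu'}$ also converges. Neither limit vanishes identically, by Lemma 3.6. So (3.4) shows that $k_\nu/k_{\nu'}$ tends to some $c\in(0,\infty)$, and that $\|T(\sigma Z)\|$ has the law of $c\chi_d$. We claim that $c=\sigma$.

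After the substitution used for (4.4), we may assume that $W=R^d$, $\|h\|=|h|$ and $|z|_\Sigma=|\Lambda z|$. Let

$$\rho(r)=\sup\{|T(z)|:|\Lambda z|\le r\}.$$

Then $\Pr\{c\chi_d>\rho(r)\}\le\Pr\{\sigma\chi_d>r\}$, so $\rho(r)\ge cr/\sigma$.

For the opposite bound, fix $\theta\in(0,1)$. By monotonicity, for any $z_0$ with $T(z_0)\neq0$,

$$|T(z)|\ge\theta|T(z_0)|\quad\text{if}\quad (z-z_0)\cdot T(z_0)>\theta|z-z_0||T(z_0)|. \tag{4.6}$$

The part of this cone within distance $1$ of $z_0$ has a positive volume depending only on $\theta$ and $d$. Choose $z_0$ with $|\Lambda z_0|\le r$ and $|T(z_0)|\ge\theta\rho(r)$. Then

$$\Pr\{c\chi_d\ge\theta^2\rho(r)\}\ge c_1\exp\{-(r+c_2)^2/(2\sigma^2)\},$$

with $c_1>0$ and $c_2$ independent of $r$. Since $\log\Pr\{\chi_d\ge t\}\sim-t^2/2$, letting $r\to\infty$ and then $\theta\uparrow1$ gives $\rho(r)/r\to c/\sigma$. The function $\rho$ does not depend on $\sigma$, and $c=1$ when $\sigma=1$. This proves the claim.

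Thus (4.3) holds for all $a_1<a_2$. The proof of Lemma 4.2 gives (4.2), and Proposition 4.3 identifies $\psi$. As the subsequence was arbitrary, both assertions follow. □

Example 2.4 shows that $k_\nu/\sqrt\nu$ may be unbounded. We return to the rate $\sqrt\nu$. The next result resembles the fourth moment theorem of Nualart and Peccati (2005) in form, though its setting and proof are different.

THEOREM 4.6 (Fourth moments). *Let $m=0$, and let Assumptions 3.1 and 3.2 and relation (4.1) hold. Suppose that $\sqrt\nu\|x^\nu\|$ converges in law to a variable $R$ that is not almost surely $0$. Then $R$ has finite moments. Scale the norm so that $ER^2=d$. Then*

$$ER^4\ge d(d+2),$$

*with equality if and only if $\sqrt\nu x^\nu=AZ^\nu+o_p(1)$. Moreover, for each $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$, $W$, $B$ and $\Sigma$, such that $ER^4\le d(d+2)+\delta$ implies*

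$$\limsup\Pr\{|\sqrt\nu x^\nu-AZ^\nu|\ge\varepsilon\}\le\varepsilon .$$

PROOF. Let $\psi$ be a cluster function, and put $U(z)=\|T_\psi(z)\|^2$ and $V(z)=|z|_\Sigma^2$ on $W$. Lemma 3.5 gives $U\le cV$ almost everywhere, so the moments are finite. Under the law of $\sigma\Pi Z$, the statistic $U$ is distributed as $\sigma^2R^2$. Hence $U$ and $V$ both have mean $d\sigma^2$, for every $\sigma$. Since $V$ is complete and sufficient for this scale family, $E(U\mid V)=V$. At $\sigma=1$ we obtain the Rao–Blackwell identity

$$ER^4-d(d+2)=E(U-V)^2 .$$

This proves the inequality. Equality forces (4.2) for every cluster function, and we conclude as in Theorem 4.4. The converse is immediate.

If the last assertion failed, Lemma 3.6 would provide convex functions $\psi_j$ on $W$, vanishing at $0$, with

$$E(U_j-V)^2\to0,\qquad \Pr\{|\nabla\psi_j(\Pi Z)-AZ|\ge\varepsilon\}\ge\varepsilon .$$

Their gradients are locally bounded in $L^2$, hence locally uniformly bounded by (4.6). A subsequence converges locally uniformly, with gradients converging almost everywhere. The limit satisfies (4.2) by Fatou's lemma. By Proposition 4.3 its gradient is $Az$, a contradiction. □

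**5. Lagrangians and saddle points.** Consider the convex program

$$\begin{aligned}&\text{minimize }Ef_0(x)\text{ over }x\in S\\&\text{subject to }Ef_i(x)\le0\ \ (1\le i\le m_1),\qquad Ef_i(x)=0\ \ (m_1<i\le m).\end{aligned} \tag{5.1}$$

Here $S$ is compact and convex, and the $f_i(\cdot,\xi)$ are finite and convex on $R^n$, and affine for $i>m_1$. The listed constraints are estimated along with the objective. Constraints that are known exactly are included in $S$. The Lagrangian is

$$\ell(x,y,\xi)=f_0(x,\xi)+\sum_{i=1}^m y_if_i(x,\xi).$$

Let $(x^*,y^*)$ be the true saddle point, and let $Y$ be the intersection of $R_+^{m_1}\times R^{m-m_1}$ with a closed cube centered at $y^*$. In these coordinates,

$$X^\nu=\sqrt\nu\,(x^\nu-x^*,\ y^\nu-y^*).$$

Cluster functions are now only convex-concave, so Proposition 4.3 does not apply to them directly.

THEOREM 5.1. *Let Assumptions 3.1 and 3.2 hold for the Lagrangian of (5.1), and let $Ef_1,\dots,Ef_m$ be differentiable at $x^*$. Suppose that Condition 4.1 holds with $W=W_x\times R^m$. Then there is a fixed matrix $A$ such that $X^\nu=AZ^\nu+o_p(1)$ and $AZ$ is standard normal on $W$. Furthermore, the gradients $\nabla Ef_i(x^*)$ are linearly independent, and $y_i^*>0$ for all $i\le m_1$.*

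Constraints that are inactive at $x^*$ should thus be removed before the degrees of freedom are counted.

PROOF. Let $\psi$ be a cluster function, regarded as a function on $W$, and write $T_\psi=T=(T_x,T_1,\dots,T_m)$. It satisfies (4.2). Let $G$ be the restriction to $W_x$ of the Jacobian of the expected constraints at $x^*$. We first show that

$$GT_x(u,v)=-v\quad\text{almost everywhere.} \tag{5.2}$$

Suppose that $i\le m_1$ and $y_i^*=0$. Then $T_i\ge0$ almost everywhere, so $\psi$ is nonincreasing in $v_i$. Let $\mathbf e_i$ be the corresponding coordinate vector. If $T_i(z)=0$ at a point of differentiability, concavity shows that the nonnegative function $\psi(\cdot-t\mathbf e_i)-\psi$ vanishes at $z$ for every $t>0$. Hence $T(z-t\mathbf e_i)=T(z)$ whenever $\psi$ is differentiable at $z-t\mathbf e_i$. For almost every $z$, this differentiability holds for almost every $t$, and (4.2) is then violated for large $t$. So $T_i>0$ almost everywhere.

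Consequently, for almost every $z$ and all large $\nu$ in the subsequence, any saddle point $(\bar x_\nu,\bar y_\nu)$ of the problem perturbed by $z/\sqrt\nu$ has $\bar y_\nu$ in the interior of $Y$. Optimality in $y$ gives $Ef_i(\bar x_\nu)=-v_i/\sqrt\nu$ for every $i$. Since $\sqrt\nu(\bar x_\nu-x^*)\to T_x(z)$, we obtain $Ef_i(x^*)=0$ and (5.2). In particular, $G$ is onto.

Integrating (5.2) gives

$$\psi(u+G^Ts,v)=\psi(u,v)-s\cdot v,\qquad s\in R^m .$$

At every point of differentiability, (4.2) therefore implies that

$$\|T(z)+(0,s)\|=|z+(G^Ts,0)|_\Sigma\quad\text{for all }s. \tag{5.3}$$

Square this identity and compare the terms linear in $s$. With $\zeta(s)=JB(0,s)$, the result is

$$\nabla\psi(z)\cdot\zeta(s)=\langle z,(G^Ts,0)\rangle_\Sigma .$$

Since $B$ is positive definite, the $v$-component of $\zeta(s)$ is an invertible linear function of $s$. Every point of $W$ is thus uniquely of the form $(u,0)+\zeta(s)$, and integration gives

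$$\psi\big((u,0)+\zeta(s)\big)=\psi_0(u)+\big\langle(u,0)+\tfrac12\zeta(s),\,(G^Ts,0)\big\rangle_\Sigma, \tag{5.4}$$

where $\psi_0=\psi(\cdot,0)$.

The function $\psi_0$ is convex and is constant along the range of $G^T$, so we may regard it as a function on $\ker G$. By (5.4), $\psi$ is differentiable at $(u,0)$ whenever $\psi_0$ is differentiable at $u$. Minimizing (5.3) over $s$ at these points, we find that for almost every $u\in\ker G$,

$$\min_s\|(\nabla\psi_0(u),s)\|=\min_s|(u+G^Ts,0)|_\Sigma .$$

The two sides are Euclidean norms on $\ker G$, evaluated at $\nabla\psi_0(u)$ and at $u$. By Proposition 4.3, $\psi_0$ is a quadratic form determined by these norms. (If $\ker G=\{0\}$, then $\psi_0=0$.)

By (5.4), $\psi$ is a quadratic form that does not depend on the subsequence. Lemma 3.6 gives $X^\nu=AZ^\nu+o_p(1)$, where $Az=T(z)$. By (4.2), $A$ is an isometry of $(W,|\cdot|_\Sigma)$ onto $(W,\|\cdot\|)$, so $AZ$ is standard normal on $W$. Finally, a linear function $T_i$ cannot be positive almost everywhere, so $y_i^*>0$ for $i\le m_1$. □

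For a general convex-concave criterion there is no relation like (5.2), and Example 2.5 shows that the cluster function need not be unique. We can still classify the smooth solutions of (4.2). The first part of the next proof is the usual calibration argument for Hamilton–Jacobi equations; compare Fathi (2003).

LEMMA 5.2. *A continuously differentiable convex-concave function on $W$ that vanishes at $0$ and satisfies (4.2) is a quadratic form.*

PROOF. After a linear substitution, (4.4) holds everywhere, and $\psi$ is convex along a subspace $U_+$ and concave along a complementary subspace $U_-$. Put

$$\pi_\pm(z)=\tfrac12\{z\pm\Lambda^{-1}\nabla\psi(z)\}.$$

By Peano's theorem and linear growth, the equation $\dot\gamma=\nabla\psi(\gamma)$ has a solution on the whole line with $\gamma(0)=z$. Along any continuously differentiable curve,

$$\frac{d}{dt}\psi(\gamma)\le\tfrac12\left(|\dot\gamma|^2+|\Lambda\gamma|^2\right), \tag{5.5}$$

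with equality for such solutions. They therefore minimize the integral of the right side among curves with the same endpoints. Hence $\ddot\gamma=\Lambda^2\gamma$, which gives

$$\pi_\pm(\gamma(t))=e^{\pm t\Lambda}\pi_\pm(z). \tag{5.6}$$

Integrate (5.5) over $[0,\tau]$ along the curve $\gamma(t)+\sinh((\tau-t)\Lambda)\sinh(\tau\Lambda)^{-1}h$, and subtract the corresponding equality for $\gamma$. Integration by parts yields

$$\psi(z+h)\ge\psi(z)+\nabla\psi(z)\cdot h-\tfrac12h\cdot\Lambda\coth(\tau\Lambda)h .$$

Letting $\tau\to\infty$ shows that $q+\psi$ is convex, where $q(z)=\frac12z\cdot\Lambda z$. The same argument applies to $-\psi$. So $q-\psi$ is also convex, and $\nabla\psi$ is Lipschitz.

Let $V_\pm$ be the linear span of the range of $\pi_\pm$. By (5.6), both spaces are invariant under $e^{t\Lambda}$ for all real $t$. Now $2\Lambda\pi_+$ is the gradient of the convex function $q+\psi$. Its range contains $0$ and lies between the domain of the conjugate function and the relative interior of that domain. Near a point of this relative interior, the conjugate has bounded shortest subgradients. Thus some bounded set is mapped by $\pi_+$ onto a neighborhood, in $V_+$, of a point $b$.

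Let $\zeta\in V_+\cap U_-$. For large $t$, choose $z$ and $z'$ in that bounded set with

$$\pi_+(z)=b,\qquad \pi_+(z')=b+e^{-t\Lambda}\zeta .$$

Follow the solutions starting at $z$ and $z'$ for time $t$. By (5.6), their endpoints differ by $\zeta+o(1)$, and the gradients there differ by $\Lambda\zeta+o(1)$. Since $\nabla\psi$ is Lipschitz,

$$\zeta\cdot\{\nabla\psi(\gamma(t)+\zeta)-\nabla\psi(\gamma(t))\}\to\zeta\cdot\Lambda\zeta .$$

Concavity along $\zeta$ makes the left side nonpositive, so $\zeta=0$.

It follows that $\dim V_+\le\dim U_+$. Applying this to $-\psi$ gives $\dim V_-\le\dim U_-$. As $z=\pi_+(z)+\pi_-(z)$ for every $z$, the space is the direct sum of $V_+$ and $V_-$, and the $\pi_\pm$ are the associated projections. Hence $\nabla\psi=\Lambda(\pi_+-\pi_-)$ is linear. □

THEOREM 5.3. *Let $L$ be convex-concave, and let Assumptions 3.1 and 3.2 and Condition 4.1 hold. Suppose in addition that one of the following holds:*

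(a) *$M$ is single valued and Lipschitz near $0$, as it is when $S$ and $Y$ are convex and $L$ is strongly convex-concave;*

(b) *every subsequential limit law of $X^\nu$ has support $W$.*

*Then $X^\nu$ converges in law to the standard normal law on $W$. Moreover, $X^\nu=A_\nu Z^\nu+o_p(1)$ for nonrandom matrices $A_\nu$ such that $JA_\nu$ is symmetric and $A_\nu Z$ is standard normal on $W$.*

PROOF. We show that every cluster function $\psi$ is continuously differentiable. Under (a), the gradients $\nabla K_\nu$ have a common Lipschitz constant on balls that exhaust $R^N$, and the assertion follows.

Under (b), consider the pairs $(z,T_\psi(z))$, where $z\in W$ is a point of differentiability. They satisfy (4.2), and both their first and their second components are dense in $W$. Let $z\in W$ and $h\in\partial\psi(z)$. Choose such pairs $(z_j,h_j)$ with $z_j=z+t_j\zeta_j$, $t_j\downarrow0$ and $\zeta_j\to Bh$. Monotonicity gives $h\cdot\zeta_j\le h_j\cdot\zeta_j$, and in the limit $\|h\|\le|z|_\Sigma$. Interchanging the two components gives the reverse inequality. So the convex set $\partial\psi(z)$ lies on a Euclidean sphere and is a single point.

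By Lemma 5.2, every cluster function has the form $\frac12z\cdot JAz$, with $JA$ symmetric. By (4.2), $AZ$ is standard normal on $W$. The cluster functions form a compact set. Let $A_\nu$ correspond to one that is nearest to $K_\nu$ in the supremum norm on the unit ball. Along any subsequence on which $K_\nu$ converges, $A_\nu$ converges to the matrix of the limit. Lemma 3.6 now gives both conclusions. □

In particular, under Assumptions 3.1 and 3.2, a saddle point estimator that is asymptotically standard normal on $W$ always has such a representation, since Condition 4.1 and (b) then hold. By Example 2.5, the $A_\nu$ need not converge. We have not determined whether Theorem 5.3 remains true when both (a) and (b) are omitted. Theorems 4.4 and 5.1 require neither.
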